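# Weight Convergence and L₂ Stability of RAGD Training: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Online training of a Recurrent Neural Network (RNN) must balance speed against stability. A weight affects the output both directly and through the feedback loop, so the gradient has a static part and a recurrent part. In [1], Y. Wu, X. Yang and Q. Song studied the Robust Adaptive Gradient Descent (RAGD) algorithm, which combines the two parts by means of a switch, a normalization and a dead zone (see also [2]). Their main result, Theorems 3–5 of [1], asserts that the weight error of each layer never increases. For a single output it also asserts that the estimation error is in $L_2$ if training never enters the dead zone.

Results of this kind are well established for static regressors. In [3], G. Goodwin and K. Sin treated projection algorithms with a dead zone. M. Rupp and A. Sayed analyzed perceptrons and output feedback networks by energy relations and the mean value theorem [4]. Later, H. Yazdanpanah, M. Lima and P. Diniz showed that a suitably tuned set-membership filter never degrades its estimate [5], and [6] extended this to Volterra filters. The completion of squares used below comes from this literature.

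**The main result of [1] is false as stated, so it cannot be proved at full strength.** In Example 1 below, a noise-free network with two hidden neurons increases its weight error at the second step. The hidden layer assertion on weights and the output layer $L_2$ assertion fail as well. These findings concern the statements in [1]; no claim is made about the formulation in [2].

The argument of [1] uses three properties that the algorithm does not guarantee: an alignment of the two parts of the gradient, a local basin condition, and a bounded normalization. This paper derives two corrected results from one short calculation.

- For the original algorithm, all the conclusions hold once these properties are made hypotheses. None of the three can be dropped.
- With a computable guard added to the algorithm, all the conclusions hold without these hypotheses, for bounded inputs and the usual sigmoidal activations. The guard requires a bound on the initial weight error.

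The calculation gives weight monotonicity and $L_2$ stability together, for any number of outputs, and uses no external stability theorem.

Section 2 describes the algorithm and the guard. Section 3 contains the proofs, Section 4 the counterexamples, and Section 5 the conclusions.

## 2. RAGD learning algorithm

The network has $l$ outputs and $m$ hidden neurons. For $k\ge1$,

$$\hat y(k)=V(k)\Phi(k),\qquad \Phi(k)=\phi(W(k)x(k)),\qquad e(k)=d(k)-\hat y(k)+\varepsilon(k).$$

Here $x(k)$ stacks the input $u(k)$ and delayed outputs, and $\varepsilon$ is a disturbance. The command $d=V^*\phi(W^*x^*)$ is the output of an ideal network with state $x^*$. The activation $\phi$ acts entrywise. It is bounded and $C^1$, with $0<\phi'\le\mu_{\max}$. Write $\phi_i'=\phi'(W_ix)$, where $W_i$ is the $i$th row of $W$. Norms are Euclidean or Frobenius, and $k$ is omitted when possible.

The following notation covers both layers.

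| | Output layer | Hidden layer |
|---|---|---|
| Weight $\Theta$ | $V$ | $W$ |
| Weight error $\tilde\Theta$ | $\tilde V=V-V^*$ | $\tilde W=W-W^*$ |
| Estimation error $z$ | $e^v=\tilde V\Phi$ | $e^w=V[\phi(Wx)-\phi(W^*x)]$ |
| Static part $a$ | $\Phi$ | $x$ |
| Recurrent part $b$ | $A^T$ | $B^T$ |
| $M$ | $I$ | $\mathrm{diag}(\phi_i')V^T$ |
| $\lambda\in(0,1]$ | $1$ | $\min_i\phi_i'/\mu_{\max}$ |
| $N$ | $\Vert g\Vert^2$ | $\Vert M\Vert^2\Vert g\Vert^2/\lambda$ |

The rows $A$ and $B$ are the recurrent gradients of [1, (7)–(8)]. Section 3 allows them to be arbitrary. Let $\mathrm{sgn}\,t$ be $1$ for $t\ge0$ and $0$ otherwise. The **original rule** [1, (5)–(15)] for either layer is

$$\Theta(k+1)=\Theta(k)+\frac{\alpha}{\rho}\,qg^T,\qquad q=Me,\qquad g=a+\beta b, \tag{1}$$

with the following parameters.

(a) The hybrid learning rate, with $\delta>0$, is

$$\beta=\mathrm{sgn}\{a^T(\delta I+aa^T)^{-1}b\}=\mathrm{sgn}\frac{a^Tb}{\delta+\|a\|^2}. \tag{2}$$

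(b) The normalization factor, with $0<\nu<1$ and $\bar\rho,\rho(0)>0$, is

$$\rho(k)=\nu\rho(k-1)+\max\{\bar\rho,N(k)\}. \tag{3}$$

Put $s=N/\rho<1$. In both layers the definition of $N$ gives

$$\|q\|^2\|g\|^2/\rho\le\lambda s\|e\|^2. \tag{4}$$

(c) The dead zone learning rate is

$$\alpha=\mathrm{sgn}\,\sigma,\qquad \sigma=(1-s)\|e\|^2-\varepsilon_{\max}^2. \tag{5}$$

Here $\varepsilon_{\max}=\sup_k\|e+z\|$, and $e+z$ is the effective disturbance of the layer, denoted $\tilde\varepsilon^v$ or $\tilde\varepsilon^w$ in [1]. Any larger constant also works in Section 3. A step is *active* if $\alpha=1$. Superscripts $v$ and $w$ identify the layer.

**The alignment condition.** The passage from (26) to (28) in [1], repeated in (39), replaces $b$ by $aa^T(\delta I+aa^T)^{-1}b$. This discards the component of $b$ orthogonal to $a$, however small $\delta$ is. Whenever the resulting equality is valid, the following condition holds:

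$$\beta\tilde\Theta b=\gamma\,\tilde\Theta a\quad\text{for some }\gamma=\gamma(k)\ge0,\text{ at every active step.} \tag{A}$$

It holds automatically at steps where $\beta=0$ or $b$ is a multiple of $a$.

**The guarded rule.** Fix $R\ge\|\tilde\Theta(1)\|$ and $0<K<\infty$. Let $\tau(k)\ge0$ be an allowance, which will be nonzero only in Theorem 3. By (2) we can write $g=ca+r$ with $r\perp a$ and $c\ge1$, taking $c=1$ if $a=0$. Accept the step (1) if $\beta\|b\|\le K$ and either $\alpha=0$ or

$$2R\|q\|\|r\|+2c\tau\le\lambda\sigma. \tag{6}$$

Otherwise recompute the step, including $\rho$ and $\alpha$, with $\beta=0$. If this step also fails the test, set $\alpha=0$.

**Remark 1** *Falling back to static backpropagation is the idea of [1]; only the test is different. When $\tau=0$ the static step always passes, since it has $r=0$. The guard then changes only the choice of $\beta$.*

## 3. Robust stability analysis

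We first prove one inequality for a general layer. It is then applied to the output layer, the hidden layer and the whole Multi-input Multi-output (MIMO) network.

### 3.1 An energy inequality

At an active step, completing the square gives

$$2e^Tz+s\|e\|^2+\sigma=\|e+z\|^2-\varepsilon_{\max}^2-\|z\|^2\le-\|z\|^2. \tag{7}$$

Since $\sigma\ge0$, it follows in particular that $e^Tz\le0$.

**Lemma 1** *Let a layer be trained either by the original rule, with (A) holding and $\tau=0$, or by the guarded rule. Suppose that*

$$q^T\tilde\Theta a\le\lambda e^Tz+\tau \tag{8}$$

*at each active step for which $\|\tilde\Theta(k)\|\le\|\tilde\Theta(1)\|$. Then*

$$\|\tilde\Theta(k+1)\|^2-\|\tilde\Theta(k)\|^2\le-\frac{\alpha\lambda}{\rho}\|z\|^2\le0\qquad\text{for all }k. \tag{9}$$

*If also $N$ is bounded and $\inf_k\lambda>0$, then*

$$\sum_{k\ge1}\alpha(k)\|z(k)\|^2\le\|\tilde\Theta(1)\|^2\,\sup_k\frac{\rho(k)}{\lambda(k)}<\infty. \tag{10}$$

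**Proof:** We prove (9) by induction, so we may assume $\|\tilde\Theta(k)\|\le\|\tilde\Theta(1)\|$. An inactive step changes nothing. At an active step there is a splitting

$$g=ca+r,\qquad c\ge1,\qquad 2q^T\tilde\Theta r+2c\tau\le\lambda\sigma.$$

Under (A), take $c=1+\gamma$, so that $\tilde\Theta r=0$. Under the guarded rule, use (6) and the Cauchy–Schwarz inequality. Now subtract $\Theta^*$ from (1) and square:

$$
\begin{aligned}
\rho\big(\|\tilde\Theta(k+1)\|^2-\|\tilde\Theta(k)\|^2\big)
&=2c\,q^T\tilde\Theta a+2q^T\tilde\Theta r+\|q\|^2\|g\|^2/\rho\\
&\le\lambda\big(2c\,e^Tz+\sigma+s\|e\|^2\big)\le-\lambda\|z\|^2 .
\end{aligned}
$$

The first inequality uses (8), the splitting and (4). The second uses $c\,e^Tz\le e^Tz$ and (7).

Summing (9) gives (10), because (3) implies $\rho(k)\le\rho(0)+\max\{\bar\rho,\sup N\}/(1-\nu)$. ■

**Remark 2** *The estimate $2\tilde\varepsilon e\le\tilde\varepsilon^2+e^2$ in [1] gives away exactly $z^2$. Square summability of $z$ then needs a second argument, based on the conic sector theorem. Keeping this term in (7) removes the second argument. Neither a square summable disturbance nor $\sup_k s<1$ is needed.*

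### 3.2 Output layer analysis

**Theorem 1** *Let the output layer be trained by the original rule with (A) holding, or by the guarded rule with $\tau=0$. Then $\|\tilde V(k)\|$ is nonincreasing. If $\beta^vA$ is bounded, as it always is under the guarded rule, then (10) holds. In that case $e^v\in L_2$ whenever $\alpha^v(k)\ne0$ for all $k$.*

**Proof:** Here $q^T\tilde\Theta a=e^T\tilde V\Phi=e^Te^v$ and $\lambda=1$, so (8) is an equality. Since $\Phi$ is bounded, $N$ is bounded whenever $\beta^vA$ is. Apply Lemma 1. ■

### 3.3 Hidden layer analysis

For the hidden layer, [1, (41)] uses a local attractor basin property. For any number of outputs it reads

$$t_i:=(V^Te)_i\,\tilde W_ix\le0\qquad\text{for all }i,\text{ at every active step.} \tag{B}$$

**Theorem 2** *Assume (B). Let the hidden layer be trained by the original rule with (A) holding, or by the guarded rule with $\tau=0$. Then $\|\tilde W(k)\|$ is nonincreasing. If $u$, $V$ and $\beta^wB$ are bounded, then (10) holds. In that case $e^w\in L_2$ whenever $\alpha^w(k)\ne0$ for all $k$.*

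**Proof:** As in [1], the mean value theorem gives $\phi(W_ix)-\phi(W_i^*x)=\mu_i\tilde W_ix$ with $0<\mu_i\le\mu_{\max}$. Since $\phi_i'\ge\lambda\mu_i$ and $t_i\le0$,

$$q^T\tilde Wx=\sum_i\phi_i't_i\le\lambda\sum_i\mu_it_i=\lambda e^Te^w.$$

This is (8), so (9) holds and $W$ is bounded. Under the further hypotheses, $\hat y$, $x$ and $Wx$ are bounded. As $\phi'$ is positive and continuous, $\inf\lambda>0$. Hence $N$ is bounded and (10) follows. ■

### 3.4 Robustness analysis of the guarded MIMO RNN

Theorems 1 and 2 already cover several outputs. For the guarded rule, (B) can also be removed by charging the linearization error to the dead zone. This is a standard device in neural adaptive control; see, for example, [7].

**Theorem 3** *Let $\phi'$ be $L$-Lipschitz. Train both layers by the guarded rule, with*

$$\tau^v=0,\qquad \tau^w=\tfrac12L(R^w)^2\|x\|^2\|V^Te\|.$$

*Then $\|\tilde V(k)\|$ and $\|\tilde W(k)\|$ are nonincreasing. If $u$ is bounded, (10) holds for both layers, so a layer that is active at every step has its estimation error in $L_2$.*

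**Proof:** Theorem 1 covers the output layer and shows that $V$ is bounded. At an active step of the hidden layer with $\|\tilde W\|\le R^w$, Taylor's formula gives

$$q^T\tilde Wx\le e^Te^w+\frac L2\sum_i|(V^Te)_i|(\tilde W_ix)^2\le\lambda e^Te^w+\tau^w,$$

since $e^Te^w\le0$ and $\lambda\le1$. This is (8). The bounds on $\lambda$ and $N$ follow as in Theorem 2. ■

## 4. Case studies: failure of the original statements

All examples use the original rule on both layers, with

$$\phi=\tanh,\qquad \mu_{\max}=1,\qquad l=1,\qquad x(k)=(u(k),\hat y(k-1))^T,\qquad \nu=\bar\rho=\tfrac12,$$

and any $\delta>0$. Put $\theta=\operatorname{artanh}\frac12$. Let $w_2$ be the feedback column of $W$, and let $p^v(k)$ and $p^w(k)$ be the stored derivatives of $\hat y(k)$ with respect to $V$ and $W$. Then [1, (7)–(8)] become

$$A(k)=\big(V\,\mathrm{diag}(\phi_i')\,w_2\big)\,p^v(k-1),\qquad B(k)=w_2\,p^w(k-1)\quad(\text{the latter for }m=1).$$

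Except in Example 5, $\varepsilon\equiv0$, $\rho(0)=1$, and the network starts at rest: $\hat y(0)=0$ and $p^v(0)=p^w(0)=0$. Thus $p^v(1)=\Phi(1)^T$ and, for $m=1$, $p^w(1)=V\phi_1'x(1)^T$. Examples 1–3 do not depend on how later derivatives are approximated.

In each example one layer starts at its ideal weight, and it stays there. Indeed, $z=0$ gives $|e|\le\varepsilon_{\max}$, so an active step has $se^2=0$ and vanishes by (4). For that layer $\varepsilon_{\max}=\sup|e|$, which is finite in every example. The other layer has $e+z\equiv0$, so its $\varepsilon_{\max}$ is zero and all its steps are active.

### 4.1 The output weight error can increase

**Example 1.** Take $m=2$, $W(1)=W^*=I$, $V^*=(2\theta+4,\,0)$ and $V(1)=(2\theta,\,2)$. Then $d=(2\theta+4)\tanh u=V^*\Phi$, so $e=-e^v$. Choose $\tanh u(1)=\frac12$ and $\tanh u(2)=\frac14$. Since $\hat y(1)=\theta$, the first two steps are:

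| $k$ | $\tilde V$ | $\Phi^T$ | $A$ | $g^T$ | $\rho$ | $e$ |
|---|---|---|---|---|---|---|
| 1 | $(-4,2)$ | $(\frac12,0)$ | $(0,0)$ | $(\frac12,0)$ | $1$ | $2$ |
| 2 | $(-3,2)$ | $(\frac14,\frac12)$ | $(\frac34,0)$ | $(1,\frac12)$ | $\frac74$ | $-\frac14$ |

Hence $\tilde V(3)=(-3,2)-\frac17(1,\frac12)=(-\frac{22}7,\frac{27}{14})$, and

$$\|\tilde V(3)\|^2-\|\tilde V(2)\|^2=\frac{117}{196}>0.$$

For $k\ge3$ choose $\tanh u(k)=\frac{27}{44}\tanh\hat y(k-1)$, which keeps $e(k)=0$.

This run contradicts Theorems 3 and 5 of [1]. It also shows that (A) cannot be dropped.

### 4.2 The hidden weight error can increase

**Example 2.** Take $m=1$, $V(1)=V^*=1$, $W^*=(w,0)$, $W(1)=(\theta,1)$, $u(1)=1$ and $u(2)=\frac14$. At the first step $\hat y=\frac12$, $\phi_1'=\lambda=N=\frac34$ and $\rho=\frac54$. Therefore

$$\tilde W(2)=\big(\theta-w+\tfrac35(\tanh w-\tfrac12),\ 1\big).$$

By the intermediate value theorem, choose $w$ so that $\tilde W(2)=(-\frac12,1)$.

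At the second step $x^T=(\frac14,\frac12)$, $B=(\frac34,0)$ and $g^T=(1,\frac12)$. Thus $\tilde Wx=\frac38$, which gives $e<0$, while $\tilde Wg=0$. The update is nonzero and orthogonal to $\tilde W(2)$, so $\|\tilde W(3)\|>\|\tilde W(2)\|$. The first entry of $\tilde W(3)$ is below $-\frac12$, so later inputs can be chosen to keep $\tilde Wx=0$.

Condition (B) holds throughout, and so does its variant with $g$ in place of $x$. Theorem 4 of [1] therefore fails even if the basin property is granted.

**Example 3.** Take $m=2$, $V(1)=V^*=(2,1)$ and $W(1)=0$. Let $W^*$ have columns $(1,-2)^T$ and $0$. Let $u(1)=1$, and $u(k)=0$ afterwards. The feedback column of $W$ stays zero, so $B\equiv0$ and (A) holds.

At the first step $e=2\tanh1-\tanh2>0$ and $q^T\tilde Wg=e\,(2,1)(-1,2)^T=0$. Again the update is nonzero and orthogonal to the weight error, which therefore increases. So (B) cannot be dropped from Theorem 2.

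### 4.3 The estimation error need not be in L₂

In [1] the derivatives are computed from earlier training steps. The two natural implementations are the recursion $p^v=\Phi^T+A$ and the truncation $p^v=\Phi^T$. The $L_2$ assertion of [1, Theorem 3] fails for both.

**Example 4 (recursion).** Take $m=1$, $W(1)=W^*=(1,1)$, $V^*=0$, $V(1)=12$ and $u(k)=\theta-\hat y(k-1)$. Then $\Phi\equiv\frac12$, $g(1)=\frac12$ and $V(2)=9$. While $V$ stays positive, $\beta=1$ and

$$g(k)=\tfrac12+\tfrac34V(k)g(k-1),\qquad V(k+1)=V(k)\Big(1-\frac{g(k)}{2\rho(k)}\Big).$$

Suppose $V(j)\ge4$ for all $j\le k$. For these $j$ we have $g(j)\ge3^{j-1}/2$, and $\rho\ge g^2$ gives $0<g(j)/(2\rho(j))\le3^{1-j}$. Hence

$$9\ge V(k+1)\ge9\Big(1-\sum_{j\ge2}3^{1-j}\Big)=\frac92.$$

By induction $e^v(k)=V(k)/2\ge2$ for all $k$, although the input is bounded, every step is active and (A) holds. So the boundedness hypothesis in Theorem 1 cannot be dropped.

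**Example 5 (truncation).** Put $h=\ln2+\frac34$. Take $m=2$, $W(1)=W^*=I$, $V^*=(0,-\frac98-\frac{21}2h)$ and $u(k)=(-1)^k\theta$. Use the bounded disturbance $\varepsilon=V^*\Phi-d$, so that $e=-e^v$. Start the network and its stored values on the orbit

$$V(k)=\big((-1)^kh,\,-\tfrac98\big),\qquad \Phi(k)^T=\big(\tfrac12(-1)^k,\,\tfrac13\big),\qquad \rho(k)=2.$$

To check that this is an orbit, note first that $\hat y=\frac12\ln2$, so $\tanh\hat y=\frac13$. Next, $A(k)=-\Phi(k-1)^T$ and $A\Phi=\frac14-\frac19>0$. Thus $g^T=((-1)^k,0)$, and (3) reproduces $\rho=2$. Finally $e^v=4h$, so (1) reverses the sign of the first entry of $V$ and keeps the second.

Every step is active, and $e^v\equiv4h$ is not in $L_2$.

## 5. Conclusions

Theorems 3–5 of [1] do not hold as stated, chiefly because the switch (2) does not control the part of the recurrent gradient orthogonal to the static gradient. Their conclusions do hold for the original algorithm under the hypotheses of Theorems 1 and 2, and for the guarded algorithm by Theorem 3. In each case, weight monotonicity and an explicit $L_2$ bound follow from the single inequality (9). The guard may be conservative when $R$ is large, and its effect on training speed has not been studied here.
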